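# STABILITY OF THE SAMPLE EXTREMES AND CONVERGENCE OF THE SPECTRUM OF THE NORMALIZED GRAPH LAPLACIAN

Claude

*Autonomous unpublished manuscript*

> Let $L_n$ be the normalized Laplacian of the kernel graph, with loops, of an i.i.d. sample in $\mathbb R^d$. For a fixed bandwidth, an arbitrary distribution and mild conditions on the kernel, we show that the eigenvalues and eigenvectors of $L_n$ are consistent if and only if the smallest degree tends to infinity. For continuous distributions on the line and kernels of bounded support, (strong) consistency at all bandwidths is therefore equivalent to (strong) stability of the sample extremes. We also give a necessary and sufficient condition for vanishing bandwidths, for radial log-concave kernels and a class of light-tailed densities that contains all finite normal mixtures. For standard normal data in dimension $d\ge2$ and the normal kernel, the smallest error of the rescaled second eigenvalue over all bandwidths is asymptotic to an explicit multiple of $\log\log n/\log n$.

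*AMS 2020 subject classifications.* Primary 62H30, 62G20; secondary 60G70.
*Key words and phrases.* Spectral clustering, graph Laplacian, kernel estimate, consistency, strong stability, unbounded support.

**1. Introduction.** Suppose that $X_1,X_2,\dots$ are independent observations from a probability measure $\mu$ on $\mathbb R^d$. Given a bandwidth $h>0$, put $k(x)=K(x/h)$ and join the first $n$ observations by edges of weight $k_{ij}=k(X_i-X_j)$. Here $K$ is an even Borel function with $0\le K\le K(0)=1$ and

$$m1_{\{|x|\le r_0\}}\le K(x)\le A(1+|x|)^{-\gamma}\quad\text{for some }m,r_0,A>0,\ \gamma>d.\tag{K1}$$

Every vertex has a loop of weight $k_{ii}=1$. Define

$$G_i=\sum_{j=1}^nk_{ij},\qquad T_n=\Big(\frac{k_{ij}}{\sqrt{G_iG_j}}\Big)_{i,j\le n},\qquad L_n=I-T_n.\tag{1.1}$$

The matrix $L_n$ is the *normalized graph Laplacian*. Its eigenvalues $0=\lambda_{1,n}\le\lambda_{2,n}\le\dots\le2$ and its eigenvectors are the basis of spectral clustering, Laplacian eigenmaps and diffusion maps [Shi and Malik (2000), Belkin and Niyogi (2003) and Coifman and Lafon (2006)].

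The population degree $g(x)=\int k(x-y)\,d\mu(y)$ is positive $\mu$-a.e. The population version of $T_n$ is the self-adjoint contraction $T$ of $L^2(\mu)$ with kernel $k(x-y)/\sqrt{g(x)g(y)}$. When $T$ is compact, let $t_j$ be its nonzero eigenvalues, in order of decreasing modulus, and let $\psi_j$ be corresponding orthonormal eigenfunctions. Set

$$v_{j,n}=n^{-1/2}\big(\psi_j(X_1),\dots,\psi_j(X_n)\big)^{\top}.\tag{1.2}$$

Let $P_n[a,b]$ be the spectral projection of $T_n$ for the interval $[a,b]$. We call $L_n$ *consistent* (resp. *strongly consistent*) if $T$ is compact and

$$\Big\|P_n[a,b]-\sum_{a\le t_j\le b}v_{j,n}v_{j,n}^{\top}\Big\|\to0\tag{1.3}$$

in probability (resp. almost surely), whenever $0\notin[a,b]$ and $a,b$ are not eigenvalues of $T$. This says that the eigenvalues converge with their multiplicities, and that the eigenvectors converge too.

For fixed $h$, convergence of eigenvalues and eigenvectors was proved by von Luxburg, Belkin and Bousquet (2008) for a compact sample space and continuous weights bounded away from zero. See also Rosasco, Belkin and De Vito (2010). For $h\to0$, the results of García Trillos and Slepčev (2018) and Calder and García Trillos (2022) require a bounded domain or a compact manifold, and a density bounded below. All of these assumptions exclude the normal distribution.

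Less is known for unbounded supports. Guillarmou and Michel (2011) analyzed the population operator of the ball walk. Berry and Harlim (2016) found that pointwise error bounds degenerate where the density is small, and observed failures on normal data. De Kergorlay (2021) showed, as a first step toward the consistency problem, that the neighborhood graph is typically disconnected unless the tails are superexponential and $h$ decreases slowly. For sparse neighborhood graphs on normal samples, Ding and Hu (2025) identified the limits of the first nontrivial eigenvalues, the trivial ones being set aside. In the present paper no eigenvalue or observation is discarded.

Our starting point is the work of Broniatowski, Deheuvels and Devroye (1989). Under monotonicity conditions on the tails, they proved that likelihood cross-validation with a kernel of bounded support gives a consistent density estimate on the line exactly when the sample extremes are stable. Recall that $Y_n$ is *stable* (resp. *strongly stable*) if it differs from some nonrandom sequence by a term tending to zero in probability (resp. almost surely). Now $G_i-1$ is proportional to the leave-one-out density estimate at $X_i$. Cross-validation takes its logarithm, while (1.1) divides by $\sqrt{G_i}$. This suggests looking at

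$$\delta_n=\min_{i\le n}(G_i-1)\qquad\text{and}\qquad D_n=\max_{i\le n}\ \min_{j\le n,\,j\ne i}|X_i-X_j|.$$

Our first theorem shows that $\delta_n$ alone decides consistency, for every $\mu$.

THEOREM 1. *Assume* (K1), *let $h$ be fixed and let $\mu$ be arbitrary. The following are equivalent.*

(a) *$L_n$ is consistent (resp. strongly consistent).*

(b) *$\delta_n\to\infty$ in probability (resp. almost surely).*

(c) *$\mu\{g\le t\}=o(t)$ as $t\downarrow0$ (resp. $\int d\mu/g<\infty$).*

*If $K>0$ everywhere, or if the support of $\mu$ is connected, they are also equivalent to:*

(d) *$P(\lambda_{2,n}>\eta)\to1$ for some $\eta>0$ (resp. $\liminf\lambda_{2,n}>0$ almost surely).*

Thus, in the connected case, either the whole spectrum converges or even the second eigenvalue fails to stay away from zero.

COROLLARY 1. *Let $K$ satisfy* (K1) *and have bounded support. Then $L_n$ is consistent (resp. strongly consistent) for every fixed $h$ if and only if $D_n\to0$ in probability (resp. almost surely). If $d=1$ and $\mu$ has no atoms, this holds if and only if the sample minimum and maximum are stable (resp. strongly stable).*

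When $h=h_n\to0$, the target is a differential operator. We then assume:

(K2) $K$ satisfies (K1) and is spherically symmetric and log-concave.

(F) $\mu$ has a positive $C^2$ density $f$, and for some $p>1$, $c>0$, $C>0$ and all large $|x|$,

$$x\cdot\nabla f\le-c|x|^pf,\qquad|\nabla f|\le C|x|^{p-1}f,\qquad\Delta f\ge c|x|^{2p-2}f.$$

The uniform, Epanechnikov and normal kernels satisfy (K2). For given $p$, condition (F) is preserved by finite mixtures. It holds for all finite mixtures of nondegenerate normal laws, and for $f\propto e^{-V}$ when $V$ is a polynomial whose leading homogeneous part is positive definite.

Put $\kappa=\int K$ and $\sigma^2=\kappa^{-1}\int z_1^2K(z)\,dz$. On $L^2(f^2dx)$ consider the form

$$\mathcal F(u)=\frac{\sigma^2}2\int|\nabla u|^2f^2,\tag{1.4}$$

defined for all $u\in H^1_{\rm loc}$ for which it is finite. Smooth functions of compact support are dense in this domain. The map $u\mapsto uf$ carries the associated operator to $\frac12\sigma^2(-\Delta+\Delta f/f)$, whose potential tends to infinity. Hence the spectrum is discrete, $0=\lambda_1<\lambda_2\le\cdots$. Let $u_j$ be corresponding orthonormal eigenfunctions.

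THEOREM 2. *Assume* (K2) *and* (F), *and let $h_n\to0$ be nonrandom.*

(i) *The following are equivalent.*

(a) *$\lambda_{j,n}/h_n^2\to\lambda_j$ in probability for every $j$.*

(b) *$\delta_n/h_n^2\to\infty$ in probability.*

(c) *$P(\lambda_{2,n}>\eta h_n^2)\to1$ for some $\eta>0$.*

(ii) *If they hold and $\lambda_l<\lambda_{l+1}$, the projection on the first $l$ eigenvectors of $L_n$ differs in norm by $o_P(1)$ from $\sum_{j\le l}v_{j,n}v_{j,n}^{\top}$, where $\psi_j=\sqrt f\,u_j$ in* (1.2).

(iii) *They imply $h_n\log n\to\infty$. They hold if $h_n(\log n)^{1-1/p}/\log\log n\to\infty$.*

In particular, under (K2) and (F), every bandwidth of the form $n^{-\alpha}$ fails. If $K$ is the indicator of the closed unit ball, (b) says that $P(D_n\le h_n)\to1$. For that graph, absence of isolated vertices with probability tending to one is thus equivalent to convergence of all the eigenvalues. Penrose (1998) established the corresponding link between isolated vertices and connectivity for normal samples. Hoffman, Kahle and Paquette (2021) obtained a spectral result of this type for Erdős–Rényi graphs.

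The criterion is sharp enough to give exact constants. For standard normal data in dimension $d\ge2$ and $K(x)=e^{-|x|^2/2}$, we prove in Section 5 that

$$\frac{\log n}{\log\log n}\ \inf_{h>0}\Big|\frac{\lambda_{2,n}(h)}{h^2}-\lambda_2\Big|\to c_d\quad\text{in probability},\tag{1.5}$$

where $c_2=1/4$ and $c_d=d-2$ for $d\ge3$. No choice of $h$, even one depending on the data, gives this estimate a better rate.

Sections 2 and 3 prove Theorem 1 and Corollary 1. The main step bounds the part of $T_n$ that lies in the tails by sums of $1/G_i$ over single cells, and controls all these sums by one integral. Section 4 proves Theorem 2 by applying the same bounds to the truncated kernel $\min(1,k/(Mh^2))$.

**2. Large degrees are necessary.** For $u\in\mathbb R^n$ put

$$\mathcal E_n(u)=\frac12\sum_{i,j}k_{ij}(u_i-u_j)^2=\sum_iG_iu_i^2-\sum_{i,j}k_{ij}u_iu_j.\tag{2.1}$$

The substitution $v_i=\sqrt{G_i}\,u_i$ shows that the $\lambda_{j,n}$ are the min-max values of $\mathcal E_n(u)/\sum G_iu_i^2$. Part (A) below plays the role that the nearest neighbor bound of Schuster and Gregory (1981) plays for cross-validation.

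LEMMA 1. *Assume* (K1) *and let $n\ge2$.*

(A) $\lambda_{2,n}\le2\delta_n$.

(B) *For $0<2\eta\le s$,*
$$P(\delta_n<s)\ge(1-2\eta/s)\big(1-\exp(-n\mu\{ng\le\eta\})\big).$$

(C) *Let $h$ be fixed. If $\mu\{g\le t\}$ is not $o(t)$, then $\limsup P(\delta_n<s)>0$ for every $s>0$. If $\int d\mu/g=\infty$, then $\liminf\delta_n=0$ a.s.*

PROOF. (A) Let $G_i$ be the smallest degree, and let $u$ be the indicator of $i$ minus its mean under the weights $G_j$. Then $\mathcal E_n(u)=\delta_n$ and $\sum G_ju_j^2=G_i(1-G_i/\sum G_j)\ge1-1/n$.

(B) Put $E=\{ng\le\eta\}$ and $q=\mu(E)$. Let $\nu$ be the first index with $X_\nu\in E$. In bounding $\mathbb E(k_{ij};\nu=j)$ for $i\ne j$, drop any constraint on $X_i$. This gives

$$\mathbb E(G_\nu-1;\nu\le n)\le n\int_Eg\,d\mu\ \sum_{j=1}^n(1-q)^{(j-2)_+}\le\eta\{q+1-(1-q)^{n-1}\}\le2\eta P(\nu\le n).$$

Apply Markov's inequality, and use $P(\nu\le n)\ge1-e^{-nq}$.

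(C) If $\mu\{g\le t_l\}\ge ct_l$ for a sequence $t_l\to0$, use (B) with $\eta=s/4$ and $n=\lfloor\eta/t_l\rfloor$.

Suppose next that $\int d\mu/g=\infty$, and let $0<\eta<1$. By the Borel–Cantelli lemma, $ng(X_n)\le\eta$ infinitely often a.s. For $2\le N<N'$, let $\nu$ be the last such index in $[N,N']$, if there is one. The event $\{\nu=j\}$ and the variable $X_j$ are jointly independent of $X_1,\dots,X_{j-1}$. Given that $\nu$ exists, $\sum_{i<\nu}k_{i\nu}$ therefore has mean at most $\eta$. Letting $N'\to\infty$, we get $P(\inf_{n\ge N}\delta_n\le\sqrt\eta)\ge1-\sqrt\eta$. Both $\eta$ and $N$ are arbitrary. □

Parts (A) and (C) show that each of (b) and (d) implies (c) in Theorem 1.

To see that (a) implies (b), take $0<a<1$ that is not an eigenvalue of $T$. Then $T_n\le aI+P_n[a,2]$. Comparing diagonal entries and using (1.3),

$$\frac1{1+\delta_n}=\max_i(T_n)_{ii}\le a+\sum_{t_j\ge a}\ \max_{i\le n}\frac{\psi_j(X_i)^2}n+o(1).$$

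The sum is finite and tends to zero a.s., because $\psi_j\in L^2(\mu)$. Since $a$ can be taken arbitrarily small, (b) follows.

**3. Large degrees are sufficient.** Partition $\mathbb R^d$ into a grid of cubes of diameter $r_0h$, called *cells*. For a cell $Q$ define

$$\tau(Q)=\int_Q\frac{d\mu}g,\qquad\tau_n(Q)=\sum_{i\le n:\,X_i\in Q}\frac1{G_i}.$$

Two points of one cell are joined by a weight of at least $m$. Hence, as in the covering argument of Devroye and Wagner (1980),

$$g\ge m\mu(Q)\ \text{ on }Q,\qquad\tau(Q)\le1/m,\qquad\tau_n(Q)\le1/m.\tag{3.1}$$

LEMMA 2. *There is a constant $B$, depending only on $d$ and the constants in* (K1), *such that for all unions of cells $U$ and $U'$,*

$$\|1_UT1_{U'}\|\le B\Big\{\sup_{Q\subset U}\tau(Q)\,\sup_{Q\subset U'}\tau(Q)\Big\}^{1/2}.$$

*The same holds for $T_n$, with $\tau_n$ in place of $\tau$.*

PROOF. Let $k^*(Q,Q')$ be the supremum of $k(x-y)$ over $Q\times Q'$. By (K1), the row sums of this symmetric array are bounded by a constant $B$ of the stated kind. Its norm on $\ell^2$ is then at most $B$. By the Cauchy–Schwarz inequality, $\int_Q|v|g^{-1/2}d\mu\le\tau(Q)^{1/2}\|v1_Q\|$. Therefore

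$$|\langle v,Tw\rangle|\le\sum_{Q,Q'}k^*(Q,Q')\sqrt{\tau(Q)\tau(Q')}\,\|v1_Q\|\,\|w1_{Q'}\|,$$

which gives the bound. For $T_n$, replace integrals by sums. □

The next lemma compares $\tau_n$ with $\tau$ on all cells at once. We take a union bound over observations, charging each cell to its observation of smallest population degree. Put

$$\Phi_n(s)=n\int e^{-sng}\,d\mu.$$

LEMMA 3. *Let $0<s\le1/8$. Outside an event of probability at most $8\Phi_n(s)$, the graph on $X_1,\dots,X_N$ satisfies, for every $N\in[n,2n]$,*

$$G_i\ge\tfrac12ng(X_i)\ \text{ for all }i\le N,\qquad\tau_N(Q)\le8\tau(Q)+2s\ \text{ for all }Q.$$

PROOF. Fix $i\le2n$ and condition on $X_i=x\in Q$. Let $G_i'=1+\sum_{j\le n,\,j\ne i}k_{ij}$. Since $0\le k\le1$,

$$\mathbb Ee^{-G_i'}\le\exp\{-1-(1-e^{-1})(n-1)g(x)\}\le\exp\{-(1-e^{-1})ng(x)\}.$$

Hence $P(G_i'<ng(x)/2)\le e^{-ng(x)/8}$. Next let

$$S_i=\sum_{j\le2n}\frac{g(x)}{g(X_j)}\,1\{X_j\in Q,\ g(X_j)\ge g(x)\}.$$

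The terms lie in $[0,1]$, and those with $j\ne i$ are independent with mean at most $g(x)\tau(Q)$. Thus $\mathbb Ee^{S_i}\le\exp\{1+4ng(x)\tau(Q)\}$, and

$$P\big(S_i>ng(x)(4\tau(Q)+s)\big)\le e^{1-sng(x)}.$$

Integrating over $x$ and summing over $i$, the exceptional events have total probability at most $(2+2e)\Phi_n(s)$.

Suppose that none occurs. Then $G_i\ge G_i'\ge ng(X_i)/2$. Given an occupied cell $Q$, let $i\le2n$ minimize $g(X_i)$ among the observations in $Q$. We obtain

$$\tau_N(Q)\le\sum_{j\le2n:\,X_j\in Q}\frac2{ng(X_j)}=\frac{2S_i}{ng(X_i)}\le8\tau(Q)+2s.\qquad\square$$

We need two standard facts. First, if the $\varphi_n$ are nonrandom Borel functions with values in $[0,1]$, then Hoeffding's inequality, applied conditionally on $X_i$, shows that a.s. for all large $n$,

$$\max_{i\le n}\Big|\sum_{j\le n}\varphi_n(X_i,X_j)-n\int\varphi_n(X_i,y)\,d\mu(y)\Big|\le n^{0.6}.\tag{3.2}$$

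Second, let $\varphi\in L^2(\mu\otimes\mu)$ be symmetric with $\int|\varphi(x,x)|\,d\mu<\infty$, and let $\|\varphi\|_{\rm op}$ be the norm of its integral operator. Then

$$\limsup_{n\to\infty}\big\|\big(\varphi(X_i,X_j)/n\big)_{i,j\le n}\big\|\le\|\varphi\|_{\rm op}\quad\text{a.s.}\tag{3.3}$$

This is essentially due to Koltchinskii and Giné (2000). It holds for a finite part of the eigenfunction expansion of $\varphi$, because sampled eigenfunctions are asymptotically orthonormal. The off-diagonal remainder has small Hilbert–Schmidt norm by the strong law for $U$-statistics. The largest diagonal entry of the remainder tends to zero a.s.

PROOF OF THEOREM 1. Assume (c). Its strong form implies its weak form. Under the weak form, dominated convergence gives

$$\Phi_n(s)=\int_0^\infty e^{-y}\,n\mu\{g\le y/(sn)\}\,dy\to0.$$

Under the strong form, $\sum_l\Phi_{2^l}(s)\le Cs^{-1}\int d\mu/g<\infty$. So, for every $s$, the conclusions of Lemma 3 hold with probability tending to one (resp. a.s. for all large $n=2^l$). From now on, limits are taken in the corresponding sense. Condition (c) also gives $\min_{i\le n}ng(X_i)\to\infty$, and (b) follows.

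We next show that $\tau(Q)\to0$ as $q=\mu(Q)\to0$. By (3.1), for $q>0$ and any $b>1$,

$$\tau(Q)=\int_{mq}^\infty\frac{\mu(Q\cap\{g\le t\})}{t^2}\,dt\le\log\frac bm\ \sup_{t\le bq}\frac{\mu\{g\le t\}}t+\frac1b.$$

Let $q\to0$ and then $b\to\infty$.

Given $s\le1/8$, there is therefore a finite union $U$ of cells of positive mass such that $\tau(Q)\le s$ for every other cell. By Lemma 3, $\tau_n(Q)\le10s$ for those cells. With $\beta=2B\sqrt{10s/m}$, Lemma 2 and (3.1) yield

$$\|T-1_UT1_U\|\le\beta,\qquad\|T_n-1_UT_n1_U\|\le\beta.\tag{3.4}$$

On $U$ the function $g$ is bounded below, so $1_UT1_U$ has a bounded kernel $\varphi_U$. Since $\beta$ is arbitrarily small, $T$ is compact.

By (3.2), $1_UT_n1_U$ differs in norm by $o(1)$ from $(\varphi_U(X_i,X_j)/n)$. Apply (3.3) to $\varphi_U-\sum_{j\le N}t_j\psi_j\otimes\psi_j$, and put $W_n=\sum_{j\le N}t_jv_{j,n}v_{j,n}^{\top}$. With (3.4), this gives

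$$\|T_n-W_n\|\le2\beta+|t_{N+1}|+o(1),\tag{3.5}$$

where $t_j=0$ beyond the rank of $T$.

Let $[a,b]$ be as in (1.3). Choose $\theta>0$ so that $a$ and $b$ are farther than $2\theta$ from $0$ and from the spectrum of $T$. Let $\chi$ be continuous and equal to $1_{[a,b]}$ outside the $\theta$-neighborhoods of $a$ and $b$. As the $v_{j,n}$ are asymptotically orthonormal, for large fixed $N$ we have $\chi(W_n)-\sum_{a\le t_j\le b}v_{j,n}v_{j,n}^{\top}\to0$. If $2\beta+|t_{N+1}|<\theta$, Weyl's inequality gives $P_n[a,b]=\chi(T_n)$ for large $n$. By polynomial approximation of $\chi$, the norm $\|\chi(T_n)-\chi(W_n)\|$ is small when (3.5) is small. Letting $s\to0$ and $N\to\infty$ proves (a).

It remains to deduce (d). If $T\psi=\psi$ and $u=\psi/\sqrt g$, then

$$\iint k(x-y)(u(x)-u(y))^2\,d\mu(x)\,d\mu(y)=0.$$

If $K>0$, then $u$ is a.e. constant. In general $u$ is a.e. constant on each ball of diameter $r_0h$, and hence a.e. constant if the support is connected. So $1$ is a simple eigenvalue of $T$. By (a), $P_n[1-\eta,2]$ then has rank one for small $\eta$ and large $n$, which gives (d). □

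PROOF OF COROLLARY 1. Let $g_s(x)=\mu\{y:|y-x|\le s\}$. If $K$ vanishes for $|x|>r_1$, then $mg_{r_0h}\le g\le g_{r_1h}$. So (c) holds for all $h$ if and only if it holds for all $g_s$. For the indicator of the ball of radius $s$, the events $\delta_n\ge1$ and $D_n\le s$ coincide. The first assertion now follows from Theorem 1 and Lemma 1(C).

Let $d=1$. By (3.1), $1/g_s$ is $\mu$-integrable on bounded sets, so (c) concerns only unbounded tails. The extreme of a bounded tail is strongly stable. Suppose then that $S(x)=\mu(x,\infty)>0$ for all $x$. We use two classical criteria. The maximum is stable if and only if $S(x+s)/S(x)\to0$ for all $s>0$ [Gnedenko (1943)]. It is strongly stable if and only if $\int d\mu(x)/S(x-s)<\infty$ for all $s>0$ [Barndorff-Nielsen (1963)].

We have $g_s(x)\le S(x-s)$, and hence $\mu\{g_s\le S(x)\}\ge S(x+s)$. So each form of (c) implies the corresponding criterion. Conversely, stability gives $g_s(x)\ge S(x-s)/2$ for $x\ge x_0$, which settles the strong case. For the weak case, let $y$ be the smallest solution of $S(y)=2t$. Then $\mu\{x\ge x_0:g_s(x)\le t\}\le S(y+s)=o(t)$. The left tail is symmetric. □

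REMARK 1. Under (K1) and (F), $L_n$ is strongly consistent for every fixed $h$. Indeed, integrating over a ball of radius $|x|^{1-p}$ placed at distance $r_0h/2$ from $x$ toward the origin gives $g(x)\ge f(x)\exp(c|x|^{p-1})$ for large $|x|$.

If instead $\log f$ is Lipschitz and $K$ is normal or has bounded support, then $g\le Cf$ and $\mu\{f\le t\}\ge ct$ for small $t$. Consistency then fails for every $h$. This covers the Laplace, logistic and Student distributions.

REMARK 2. Compactness of $T$ is not sufficient. Let $d\ge2$, let $K$ be the indicator of the unit ball, and let $f(x)=f_0(|x|)$ with $f_0(s)\propto\exp\{-s\log\log(16+s)\}$. Then $f/g\to0$ at infinity, so $\tau(Q)\to0$ and $T$ is compact. But $g\le Cf_0(s)(\log s)^{2h}$ on $\{|x|\ge s\}$, a set of mass at least $cs^{d-1}f_0(s)/\log\log s$. Hence (c) fails for every $h$.

REMARK 3. Deleting the loops changes $T_n$ by at most $3/\delta_n$ in norm, so (c) is also sufficient under that convention. Our proof of necessity uses the loops.

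**4. Vanishing bandwidths.** Throughout this section (K2) and (F) hold and $h=h_n\to0$. The positive constants $c,C$ may change from line to line and do not depend on $n$. Put

$$R=(\log n)^{1/p},\qquad\rho=R^{p-1}.$$

By (F), for large $|x|$ the density decreases along rays and $c|x|^p\le-\log f(x)\le C|x|^p$. Choose $C_1$ so that, outside $\mathcal B_n=\{|x|\le C_1R\}$, both $f$ and the mass of $\mu$ are at most $n^{-3}$. On $2\mathcal B_n$ the function $\log f$ has Lipschitz constant $C\rho$.

Fix $M>0$, put $\varepsilon=Mh^2$, and define

$$\tilde k=\min(1,k/\varepsilon),\qquad r=\sup\{|z|:k(z)\ge\varepsilon\}.$$

Quantities built from $\tilde k$ carry a tilde. The function $\tilde k$ is radial and log-concave, and $K$ has exponentially small tails. For large $n$,

$$ch\le r\le Ch\log(1/h),\qquad1_{\{|z|<r\}}\le\tilde k(z)\le\min(1,\varepsilon^{|z|/r-1}).\tag{4.1}$$

Thus $\tilde k$ is a kernel of bandwidth $r$ satisfying (K1) with constants independent of $n$, and Lemmas 1(B), 2 and 3 apply to it. Moreover,

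$$\varepsilon\tilde k\le k\le\tilde k,\qquad\delta_n\ge\varepsilon\tilde\delta_n,\quad\text{with equality if }\tilde\delta_n<1.\tag{4.2}$$

We shall show that the conditions of Theorem 2(i) are equivalent to

$$\pi_n:=n\mu\{n\tilde g\le t_0\}\to0\quad\text{for some }t_0>0.\tag{4.3}$$

Changing $M$ changes $\tilde g$ by a bounded factor, so (4.3) does not depend on $M$.

LEMMA 4. *If* (4.3) *holds, then $r\rho\to\infty$, $h\log n\to\infty$, and $\tilde\Phi_n(s)\to0$ for every $s>0$.*

PROOF. Suppose that $r\rho$ is bounded along a subsequence. If $f(x)>n^{-3}$, then $f(y)\le f(x)e^{C\rho|x-y|}$ for all $y$. By (4.1) and $\varepsilon\to0$, it follows that $\tilde g(x)\le C_2\rho^{-d}f(x)$ for such $x$. Let $\ell=t_0\rho^d/(C_2n)$. Every ray from the origin contains a segment of length $c/\rho$, at distance at least $cR$, on which $\ell/e\le f\le\ell$. Therefore

$$\pi_n\ge cn\ell R^{d-1}/\rho\ge c(R\rho)^{d-1}\ge c,$$

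a contradiction. So $r\rho\to\infty$, and (4.1) then gives $h\log n\to\infty$.

Whenever $r\rho>1$, we have

$$\tilde g(x)\ge c\rho^{-d}\,\tilde k(x-y)f(y)\qquad(x\in\mathbb R^d,\ y\in\mathcal B_n).\tag{4.4}$$

To see this, move from $y$ toward $x$ by the distance $\min(1/\rho,|x-y|)$, and integrate over the ball of radius $1/\rho$ about the point reached. On that ball $\tilde k(x-\cdot)\ge\tilde k(x-y)$ and $f\ge cf(y)$.

Let $E_t=\mathcal B_n\cap\{n\tilde g\le t\}$ with $t_0\le t\le(\log n)^2$, and let $x\in E_t$. By (4.4) and the choice of $\mathcal B_n$, we have $\tilde k(x-y)f(y)\le n^{-1/4}$ for every $y$. So one of the two factors is at most $n^{-1/8}$.

Put $\omega=1+b/\log n$, where $0\le b\le\log n$. Log-concavity gives $\tilde k(\omega z)\le\tilde k(z)^\omega$, which is at most $e^{-b/8}\tilde k(z)$ if $\tilde k(z)\le n^{-1/8}$. Also $f(\omega y)\le Cf(y)$ for all $y$. If $f(y)\le n^{-1/8}$, then $|y|\ge cR$, and (F) gives $f(\omega y)\le e^{-cb}f(y)$. Consequently

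$$\tilde g(\omega x)=\omega^d\int\tilde k(\omega(x-y))f(\omega y)\,dy\le Ce^{-cb}\tilde g(x).$$

With $b=c^{-1}\log(Ct/t_0)$, this shows that $\omega E_t\subset\{n\tilde g\le t_0\}$. Since $f(\omega x)\ge e^{-Cb}f(x)$ on $\mathcal B_n$, we obtain $n\mu(E_t)\le Ct^C\pi_n$. Finally,

$$\tilde\Phi_n(s)\le n^{-2}+ne^{-s\lfloor(\log n)^2\rfloor}+C\pi_n\sum_{l\ge1}l^Ce^{-s(l-1)}\to0.\qquad\square$$

The next lemma shows that a vector of small energy has little mass in the tails.

LEMMA 5. *Assume* (4.3). *There is a constant $C_0$ such that, for each $M\ge1$, with probability tending to one, all $u\in\mathbb R^n$ satisfy*

$$M\sum_{i:\,|X_i|^{2p-2}\ge M}G_iu_i^2\le C_0\Big\{h^{-2}\mathcal E_n(u)+\sum_iG_iu_i^2\Big\}.\tag{4.5}$$

PROOF. Let $\bar f(x,s)$ be the mean of $f$ over the sphere of center $x$ and radius $s$. Its derivative in $s$ is $s/d$ times the mean of $\Delta f$ over the enclosed ball. For large $|x|$ and $s\le1$, this first shows that $\bar f(x,s)\ge f(x)$, and then that the derivative is at least $cs|x|^{2p-2}f(x)$. For bounded $x$, the ratio $\Delta f/f$ is bounded. Hence, for all $x$ and $s\le1$,

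$$\bar f(x,s)\ge f(x)\{1+s^2(c|x|^{2p-2}-C)\}.\tag{4.6}$$

Integrating against $k$ over the unit ball, and using the exponential decay of $K$,

$$g(x)\ge\kappa h^df(x)\{1+h^2(c|x|^{2p-2}-C)\}.\tag{4.7}$$

Put $\ell=n^{-1/4}$. Call $i$ *inner* if $f(X_i)>\ell$, and *outer* otherwise.

*Step 1: inner observations.* We use the ground state substitution. Let $f_i=\max(f(X_i),\ell)$ and $H_i=\sum_jk_{ij}f_i/f_j$. From $2u_iu_j\le u_i^2f_i/f_j+u_j^2f_j/f_i$ and (2.1),

$$\mathcal E_n(u)\ge\sum_i(G_i-H_i)u_i^2.$$

For outer $i$ we have $H_i\le G_i$. For inner $i$, apply (3.2) to $k(x-y)$ and to $\ell k(x-y)/\max(f(y),\ell)$. By Lemma 4, $n^{0.6}=o(n\ell h^{d+2})$. So, uniformly over inner $i$,

$$H_i\le\kappa nh^df_i\{1+o(h^2)\},\qquad G_i\ge\kappa nh^df_i\{1+h^2(c|X_i|^{2p-2}-C)\}.\tag{4.8}$$

With $w_i=\min(h^{-2},|X_i|^{2p-2})$, it follows that $1-H_i/G_i\ge h^2(cw_i-C)$. Therefore

$$\sum_{\rm inner}w_iG_iu_i^2\le C\Big\{h^{-2}\mathcal E_n(u)+\sum_iG_iu_i^2\Big\},\tag{4.9}$$

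where $C$ does not depend on $M$.

*Step 2: outer observations.* Consider a cell $Q$ for the kernel $\tilde k$ that meets $\{f\le\ell\}$. On $Q$ we have $|x|\ge cR$, so (4.1) and (4.6) give $\tilde g(x)\ge cr^d(r\rho)^2f(x)$. Thus $\tilde\tau(Q)\le C(r\rho)^{-2}\to0$, uniformly over these cells. By Lemmas 2, 3 and 4, the outer block of $\tilde T_n$ has norm at most $1/2$ with probability tending to one.

Let $u'$ agree with $u$ at outer indices and vanish elsewhere. Put $J_j=\sum_{i\ \rm outer}\tilde k_{ij}$. Using $u_i^2\le2(u_i-u_j)^2+2u_j^2$ on edges from an outer $i$ to an inner $j$, we find

$$\frac12\sum_{\rm outer}\tilde G_iu_i^2\le\tilde{\mathcal E}_n(u')\le2\tilde{\mathcal E}_n(u)+2\sum_{\rm inner}J_ju_j^2.\tag{4.10}$$

By (3.2) and (4.1), $J_j\le Cnr^d\ell$. By (4.8), for inner $j$,

$$J_j/G_j\le C\{\log(1/h)\}^d\,\ell/f_j.$$

If $f_j\ge n^{-1/8}$, this is $o(1)$. Otherwise $w_j\ge c\min(h^{-2},\rho^2)$, and the bound is $o(w_j)$ because $\log(1/h)\le\log\log n$. So $J_j\le o(1)(1+w_j)G_j$ uniformly. Multiplying (4.10) by $2M$ and using (4.2),

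$$M\sum_{\rm outer}G_iu_i^2\le4h^{-2}\mathcal E_n(u)+o(1)\sum_{\rm inner}(1+w_j)G_ju_j^2.$$

Together with (4.9) and $h^{-2}\to\infty$, this proves (4.5). □

On bounded sets we follow the variational method of García Trillos and Slepčev (2018), with a compactness argument of the type introduced by Bourgain, Brezis and Mironescu (2001). Put

$$\langle u,u'\rangle_n=\frac{\sum G_iu_iu_i'}{\kappa n^2h^d},\qquad\mathcal F_n(u)=\frac{\mathcal E_n(u)}{\kappa n^2h^{d+2}}.$$

The min-max values of $\mathcal F_n$ for this inner product are the $\lambda_{j,n}/h^2$.

Partition $\mathbb R^d$ into *small cubes* of side $h^2$. When $h\log n\to\infty$, Hoeffding's inequality shows that a.s., uniformly on bounded sets,

$$\#\{i:X_i\text{ is in the small cube of }x\}\sim nh^{2d}f(x),\qquad G_i\sim\kappa nh^df(X_i).\tag{4.11}$$

For $u\in\mathbb R^n$, let $\bar u$ be the function equal on each small cube to the average of the $u_i$ in that cube, and to zero on empty cubes.

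LEMMA 6. *Fix a realization and a subsequence along which* (4.11) *holds and, for each integer $M$,* (4.5) *holds ultimately. Suppose that $\langle u^n,u^n\rangle_n$ and $\mathcal F_n(u^n)$ are bounded. Then, along a further subsequence, $\bar u^n\to u$ in $L^2_{\rm loc}$, where $u\in H^1_{\rm loc}$. Along any such subsequence,*

$$\langle u^n,u^n\rangle_n\to\int u^2f^2,\qquad\liminf\mathcal F_n(u^n)\ge\mathcal F(u).$$

PROOF. Let $V_S$ be the variance of the $u_i^n$ in the small cube $S$. The average of $(u_i^n-u_j^n)^2$ over $X_i\in S$, $X_j\in S'$ equals

$$(\bar u^n_S-\bar u^n_{S'})^2+V_S+V_{S'}.\tag{4.12}$$

Fix a ball $\mathcal B$. Each $S$ has at least $ch^{-d}$ partners $S'$ such that all weights between $S$ and $S'$ are at least $m$. By (4.11) and (4.12), summing over the cubes that meet $\mathcal B$,

$$\sum_Sh^{2d}V_S\le Ch^2\mathcal F_n(u^n)\to0.$$

So the contribution of these cubes to $\langle u^n,u^n\rangle_n$ differs by $o(1)$ from the integral of $(\bar u^n)^2f^2$ over them. In particular, $\bar u^n$ is bounded in $L^2(\mathcal B)$.

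Write $K(z)=K_0(|z|)$, where $K_0$ is nonincreasing. For each $\theta>0$, the first term of (4.12) gives

$$\mathcal F_n(u^n)\ge\frac{1-o(1)}{2\kappa}\int_{|z|\le1/\theta}K_0(|z|+\theta)\int_{\mathcal B}\Big(\frac{\bar u^n(x+hz)-\bar u^n(x)}h\Big)^2f(x)^2\,dx\,dz.\tag{4.13}$$

Let $\zeta$ be a smooth probability density supported in $\{|z|\le r_0/2\}$, and put $U_n(x)=\int\zeta(z)\bar u^n(x+hz)\,dz$. Both $U_n-\bar u^n$ and $h\nabla U_n$ are integrals of $\bar u^n(x+hz)-\bar u^n(x)$ against fixed bounded functions on that ball. By (4.13) with $\theta=r_0/2$, we have $U_n-\bar u^n=O(h)$ and $\nabla U_n=O(1)$ in $L^2(\mathcal B)$; here we may assume $r_0\le1$. Rellich's theorem and a diagonal argument provide the limit $u$. The norms converge because (4.5) makes the mass outside large balls uniformly small.

For each $z$, the difference quotient in (4.13) tends to $z\cdot\nabla u$ as a distribution. Apply weak lower semicontinuity in $x$ and Fatou's lemma in $z$. Then let $\mathcal B\uparrow\mathbb R^d$ and $\theta\downarrow0$. □

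PROOF OF THEOREM 2. Clearly (a) implies (c). By Lemma 1(A), each of (b) and (c) gives $P(\delta_n<Mh^2)\to0$ for some $M$. By (4.2), $P(\tilde\delta_n<1)\to0$. Lemma 1(B), with $s=1$ and $\eta=1/4$, then yields (4.3).

Assume (4.3). For every $M$, Lemma 4 gives $\min_in\tilde g(X_i)\to\infty$ in probability. By Lemma 3, $\tilde\delta_n\to\infty$ in probability. So (b) follows from (4.2).

We prove (a). Let $u$ be smooth with compact support, and evaluate it at the sample. Then $\langle u,u\rangle_n$ and $\mathcal F_n(u)$ have variances $O(n^{-1}h^{-2d-4})=o(1)$. Their means tend to $\int u^2f^2$ and $\mathcal F(u)$ by dominated convergence. Polarization and the min-max principle give $\lambda_{j,n}/h^2\le\lambda_j+o_P(1)$.

Every subsequence has a further subsequence along which, almost surely, these upper bounds and the hypotheses of Lemma 6 on the sample hold. Fix such a realization, and pass to any subsequence along which $\lambda_{j,n}/h^2$ converges for all $j\le l$. Apply Lemma 6 to the first $l$ orthonormal eigenvectors $u^{1,n},\dots,u^{l,n}$ of $\mathcal F_n$ and to their linear combinations. Their limits $u^1,\dots,u^l$ are orthonormal in $L^2(f^2dx)$. On the unit sphere of their span, $\mathcal F\le\lim\lambda_{l,n}/h^2$. Hence this limit is at least $\lambda_l$. This proves (a) and completes (i).

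For (ii), note that $\mathcal F(u^j)\le\lambda_j$ for each $j\le l$. If $\lambda_l<\lambda_{l+1}$, the $u^j$ therefore span the same space as $u_1,\dots,u_l$. The corresponding unit eigenvectors $e^{j,n}$ of $L_n$ have coordinates $u_i^{j,n}\{G_i/(\kappa n^2h^d)\}^{1/2}$. By (4.11), for continuous $\psi$ of compact support,

$$n^{-1/2}\sum_ie_i^{j,n}\psi(X_i)\to\int\sqrt f\,u^j\psi\,d\mu.$$

Approximation in $L^2(\mu)$ and the strong law extend this to $\psi=\psi_1,\dots,\psi_l$. Thus the $l\times l$ matrix of inner products of the $e^{j,n}$ with the asymptotically orthonormal $v_{j,n}$ tends to an orthogonal matrix. This proves (ii).

The first assertion of (iii) is in Lemma 4. For the second, suppose that $h\rho/\log\log n\to\infty$, and let $x\in\mathcal B_n$ satisfy $n\tilde g(x)\le1$. Taking $y=x$ in (4.4) shows that $|x|\ge cR$. Now take $y=x-rx/(2|x|)$, for which $f(y)\ge e^{ch\rho}f(x)$. This gives $nf(x)\le C\rho^de^{-ch\rho}$. Hence

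$$n\mu\{n\tilde g\le1\}\le n^{-2}+C(\log n)^de^{-ch\rho}\to0,$$

which is (4.3). □

**5. Slow convergence of the second eigenvalue: The normal case.** Let $f$ be the standard normal density and let $K(x)=e^{-|x|^2/2}$. This is a standard test case for diffusion maps, and its population spectrum is explicit [Nadler, Lafon, Coifman and Kevrekidis (2006)]. The operator of (1.4) is $-\frac12\Delta+x\cdot\nabla$, so $\lambda_2=\dots=\lambda_{d+1}=1$ and $\lambda_{d+2}=2$. Put

$$\Lambda=\log\log n,\qquad\beta_n=\Lambda/\log n.$$

THEOREM 3. *Let $f$ and $K$ be as above, with $d\ge2$. Put $c_2=1/4$ and $c_d=d-2$ for $d\ge3$.*

(i) *Let $h_n\to0$ be nonrandom. If $\liminf h_n^2/\beta_n>c_d$, then $\lambda_{j,n}/h_n^2\to\lambda_j$ in probability for all $j$. If $\limsup h_n^2/\beta_n<c_d$, then $\lambda_{2,n}/h_n^2\to0$ in probability.*

(ii) *The limit* (1.5) *holds.*

PROOF. (i) Take $M=1$. For fixed $z$, the function $\tilde k(z)=\min(1,h^{-2}e^{-|z|^2/(2h^2)})$ is nondecreasing in $h$ for $h^2\le1/e$. So are $\tilde g$ and $\tilde\delta_n$. It is therefore enough to study them for $h^2=c\beta_n$, with $c>0$ fixed.

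Let $|x|^2=2\log n+O(\Lambda)$. Substituting $y=x-\Lambda w/|x|$ in the definition of $\tilde g$,

$$\frac{\tilde g(x)}{f(x)}=\Big(\frac\Lambda{|x|}\Big)^d\int\exp\Big[\Lambda\Big\{\frac{w\cdot x}{|x|}-\Big(\frac{|w|^2}{4c}-1\Big)_++o(1)(1+|w|^2)\Big\}\Big]dw.$$

By Laplace's method, this equals $\exp\{(\Gamma(c)-d/2+o(1))\Lambda\}$, where

$$\Gamma(c)=\sup_{s\ge0}\Big\{s-\Big(\frac{s^2}{4c}-1\Big)_+\Big\}=\begin{cases}2\sqrt c,&c\le1,\\1+c,&c\ge1.\end{cases}$$

The function $\Gamma$ is increasing, and $\Gamma(c_d)=d-1$.

For $\theta>0$, let $s_\pm^2=2\log n+(d-2\pm2\theta)\Lambda$. Since $P(|X_1|>s)$ is of exact order $s^{d-2}e^{-s^2/2}$, we have

$$nP(|X_1|>s_+)\to0,\qquad nP(|X_1|>s_-)\to\infty.$$

For $|x|=s_\pm$, the preceding computation gives

$$n\tilde g(x)=\exp\{(\Gamma(c)-d+1\mp\theta+o(1))\Lambda\}.$$

Also $\tilde g$ is nonincreasing in $|x|$, being a convolution of radial log-concave functions.

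If $c>c_d$ and $\theta$ is small, then $\{n\tilde g\le1\}\subset\{|x|>s_+\}$ for large $n$. So (4.3) holds and Theorem 2 applies.

If $c<c_d$ and $\theta$ is small, then $n\tilde g\le\eta_n$ on $\{|x|>s_-\}$, for some $\eta_n\to0$. Lemma 1(B), with $\eta=\eta_n$ and $s=\sqrt{\eta_n}$, gives $\tilde\delta_n\to0$ in probability. By monotonicity, (4.2) and Lemma 1(A),

$$\sup_{h^2\le c\beta_n}\lambda_{2,n}(h)/h^2\to0\quad\text{in probability.}\tag{5.1}$$

(ii) Fix $0<\theta<c_d$ and put $h_\pm^2=(c_d\pm\theta)\beta_n$. For $h\in[h_-,2]$ define

$$Z_i(h)=\sum_jk_{ij}\Big(X_j-\frac{X_i}{1+h^2}\Big).$$

Given $X_i$, the terms with $j\ne i$ are independent. They have mean zero, because the density proportional to $k(x-y)f(y)$ has mean $x/(1+h^2)$. If $|X_i|\le\log n$, they are bounded by $2+\log n$, and their derivatives in $h$ are bounded by $C(\log n)^2$. Apply Hoeffding's inequality on a grid of bandwidths with mesh $1/n$. With probability tending to one,

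$$\max_i|X_i|\le\log n,\qquad\max_i\sup_{h_-\le h\le2}|Z_i(h)|\le n^{0.6}.$$

On this event $|Z_i|\le2G_i\log n$ as well, so $\sum_i|Z_i|^2/G_i\le2n^{1.6}\log n$.

For $a\in\mathbb R^d$, let $v_i=\sqrt{G_i}\,a\cdot X_i$. The $i$th coordinate of $T_nv-v/(1+h^2)$ is $a\cdot Z_i/\sqrt{G_i}$. The degrees increase with $h$. Applying (3.2) at $h_-$ and the strong law to the observations in the unit ball, we get $|v|^2\ge cn^2h_-^d|a|^2$. Thus, on a subspace of dimension $d$,

$$\Big|L_nv-\frac{h^2}{1+h^2}\,v\Big|\le n^{-1/6}|v|.$$

With probability tending to one, simultaneously for all $h\in[h_-,2]$, the matrix $L_n$ therefore has at least $d$ eigenvalues within $n^{-1/6}$ of $h^2/(1+h^2)$. None of them is $\lambda_{1,n}=0$. Hence

$$1-\frac{\lambda_{2,n}(h)}{h^2}\ge\frac{h_-^2}{1+h_-^2}-\frac{n^{-1/6}}{h_-^2}=(c_d-\theta+o(1))\beta_n\qquad(h_-\le h\le2).$$

For $h\le h_-$ use (5.1). For $h\ge2$ use $\lambda_{2,n}/h^2\le1/2$. This proves the lower bound in (1.5).

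At $h=h_+$, part (i) gives $\lambda_{d+2,n}/h^2\to2$ in probability. So the $d$ eigenvalues just found are $\lambda_{2,n},\dots,\lambda_{d+1,n}$, with probability tending to one. It follows that

$$1-\lambda_{2,n}(h_+)/h_+^2=(c_d+\theta+o_P(1))\beta_n.$$

Since $\theta$ is arbitrary, the proof is complete. □
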